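# High-Dimensional VARs with Common Factors and No Sparsity: The Sample Length Needed for Links and Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how long a sample must be for the network of an $N$-dimensional vector autoregression (VAR) with latent factors to be estimable when nothing is sparse. The VAR may have infinite order, provided that its autoregressive and moving average coefficients decay geometrically in operator norm. Its errors are well-conditioned linear combinations of $O(N)$ i.i.d. shocks with more than two moments. There may be up to $N^{1-\delta}$ factors of at most polynomial size, and they may be weak, nonstationary or endogenous. The targets are the transition matrices, the error covariance matrix and the Diebold–Yilmaz connectedness measures net of the factors. The loss for a matrix is the root mean square, over rows, of the largest error in the row. With $T$ periods, the minimax risk of each target lies between $ce^{-C\kappa}$ and $Ce^{-c\kappa}$, where $\kappa=\log N/\log(e+N/T)$. Uniformly consistent estimation is therefore possible if and only if $T\ge N^{1-o(1)}$, and the rate is polynomial when $T$ is any fixed fraction of $N$. The upper bound is attained in polynomial time by a jackknife of growing order applied to principal component residuals.

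**JEL Classification:** C13; C32; C38; C55

**Keywords:** Common factors; Connectedness; Dense networks; High-dimensional VAR; Jackknife; Minimax risk.

## 1 Introduction

Since Sims (1980), the VAR has been the standard description of how shocks travel among economic time series. Diebold and Yilmaz (2014) read its variance decomposition as a network and summarized that network by measures of connectedness. These measures are now computed for systems that are large relative to the sample. Demirer et al. (2018), for instance, follow about a hundred banks over rolling windows of 150 days. In such panels comovement may reflect either spillovers or common shocks. Miao, Phillips and Su (2020, 2023; hereafter MPS) separate the two by placing latent factors inside a high-dimensional VAR. In their study of asset volatilities, the factors explain 56.1% of the variance, and the connectedness that remains is 49.8%.

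The theory behind such numbers rests on sparsity. This is true without factors (Basu and Michailidis, 2015; Kock and Callot, 2015) and with them (MPS; Krampe and Margaritella, 2021, 2024; Barigozzi et al., 2024). MPS (2020) also require pervasive factors that are independent of the errors, a finite lag order and a restricted strong convexity condition. Sparsity is open to doubt in economic data (Giannone et al., 2021), and the doubt is serious for connectedness. Connectedness adds up squared responses, so a system can be highly connected through links that are all too small to detect. Can links and connectedness be estimated without sparsity when the factors are unobserved and there are more series than periods?

The present paper answers this question for uniformly stable and invertible VARs with well-conditioned errors and at most $N^{1-\delta}$ factors (Assumption A.1). The answer depends on

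$$\kappa=\frac{\log N}{\log(e+N/T)}. \tag{1.1}$$

Consider the transition matrices, the error covariance matrix, and the pairwise, directional and total connectedness measures. Under the row-averaged entrywise loss (1.2), each has minimax risk between $ce^{-C\kappa}$ and $Ce^{-c\kappa}$. Thus $T=N/100$ permits a polynomial rate, $T=N/(\log N)^{100}$ permits consistency, and $T=N^{0.99}$ does not. The impossibility result holds already for Gaussian VAR(1) models without factors. Latent factors, an infinite lag order and heavy tails therefore leave the threshold unchanged. The upper bound extends to sums, products and bounded inverses of the VAR matrices, including the precision matrices that define contemporaneous and long-run partial correlation networks.

The estimator has three steps. The first deletes the large singular components of the data. It need not recover the factors or their number, because the error it leaves has small rank and controlled operator norm. The second applies a jackknife of growing order to polynomials in the sample autocovariances. This jackknife is exactly unbiased for finitely dependent stationary series, and its fluctuations grow only geometrically with its order. The third approximates the solution of the infinite Yule–Walker system by such polynomials. The attainable order is proportional to $\kappa$, which gives the rate.

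The closest earlier results concern regressions with independent observations and no latent factors. Verzelen and Gassiat (2018) show that an unknown design covariance sharply limits estimation of the explained variance. Kong and Valiant (2018) estimate the residual variance of a well-conditioned $d$-dimensional regression to accuracy $\varepsilon$ from about $d^{1-1/\log(1/\varepsilon)}$ observations, and they prove a matching lower bound. The form of our threshold, and the idea of estimating a polynomial in place of an inverse, come from their work. Lu (2026) studies a linear functional of a dense regression when the number of regressors is a fixed multiple, greater than one, of the sample size. Our contribution is to obtain the threshold and rate for an entire dynamic network, from one dependent sample contaminated by factors, for every pair $(N,T)$.

Several other ingredients have known origins. Extrapolation across sample sizes is the generalized jackknife of Schucany et al. (1971). It is used for panels by Dhaene and Jochmans (2015), and for functionals of i.i.d. data by Jiao and Han (2020) and Koltchinskii (2024). Series expansions of the multivariate predictor go back to Wiener and Masani (1958). Lower bounds based on priors with matching moments go back to Lepski et al. (1999).

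Our two bounds have different constants in the exponent, and we give no distribution theory. When the network is in fact sparse, regularized estimators can be consistent with much shorter samples.

Section 2 describes the model and the targets. Section 3 presents the estimator and the upper and lower bounds. Section 4 concludes. The proofs are in the Appendix.

### 1.1 Notation

We write $|v|$ for the Euclidean norm, $|||X|||_r=(E|X|^r)^{1/r}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The $i$th unit vector is $e_i$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For a matrix with $N$ rows, let

$$\|B\|_\diamond=\Big(\frac1N\sum_{i=1}^N\sup_jB_{ij}^2\Big)^{1/2}\le\|B\|_{\max}\wedge N^{-1/2}\|B\|_F. \tag{1.2}$$

For an $N$-vector this is the root mean square, and for a scalar we let it be the absolute value. We put $\gamma=e+N/T$ and assume $N\ge2$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the constants in Assumption A.1.

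## 2 Model

We observe $Y_1,\dots,Y_T\in\mathbb R^N$ from

$$Y_t=\sum_{j\ge1}A_jY_{t-j}+\Lambda f_t+u_t, \tag{2.1}$$

where $f_t$ is a vector of $R$ unobserved factors. MPS study the case in which $A_j=0$ beyond a fixed lag. Write $\mathbf A=(A_1,A_2,\dots)$ and $\mathcal A(z)=I_N-\sum_jA_jz^j$.

### 2.1 Stationarity analysis

Let $\Psi_0=I_N$ and $\Psi_j=\sum_{i=1}^jA_i\Psi_{j-i}$. We take $Y_t$ to be the causal solution

$$Y_t=Y_t^{(f)}+Y_t^{(u)},\qquad Y_t^{(f)}=\sum_{j\ge0}\Lambda_jf_{t-j},\qquad Y_t^{(u)}=\sum_{j\ge0}\Psi_ju_{t-j}, \tag{2.2}$$

with $\Lambda_j=\Psi_j\Lambda$. Fix $M>1$, $\rho\in(0,1)$, $q>2$ and $\delta\in(0,1)$.

**Assumption A.1.** *(i) $u_t=C^{(u)}\epsilon_t$, where $C^{(u)}$ is $N\times m$ with $m\le MN$. The $\epsilon_{it}$ are i.i.d. with mean zero, variance one and $E|\epsilon_{it}|^q\le M\,E|\mathcal N(0,1)|^q$. The eigenvalues of $\Sigma_u=C^{(u)}C^{(u)\prime}$ lie in $[1/M,M]$.*

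*(ii) $\|A_j\|_{\rm op}\vee\|\Psi_j\|_{\rm op}\le M\rho^j$ for all $j\ge1$.*

*(iii) $R\le N^{1-\delta}$ and $\sup_{t\le T}E|\Lambda f_t|\le N^M$.*

Let $\mathcal M_{NT}$ be the class of models that satisfy this assumption. Apart from the bound on $m$, the assumption is implied, for suitable constants, by Assumption A.1 of MPS (2020). None of their Assumptions A.2–A.5 is used. Every entry of $\mathbf A$ and $\Sigma_u$ may be nonzero. The factors need not be stationary or pervasive, and they may depend on the errors in any way.

Our upper bounds use only two facts about $Y_t^{(f)}$: each $\Lambda_j$ has $R$ columns, and $E|\Lambda_jf_t|\le M\rho^jN^M$. They therefore also cover static factor models with VAR idiosyncratic components, where $\Lambda_j=0$ for $j\ge1$.

Define $\Gamma_h=E(Y_{t+h}^{(u)}Y_t^{(u)\prime})$, the block Toeplitz operator $\mathcal T=[\Gamma_{j-i}]_{i,j\ge1}$, and $G_h=\Psi_h\Sigma_u$. Let $\eta=(1-\rho)^2/M^3$.

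**Proposition 2.1.** *Under Assumption A.1, $\|\Gamma_h\|_{\rm op}\le C\rho^{|h|}$, the spectrum of $\mathcal T$ lies in $[\eta,1/\eta]$, and*

$$\mathbf A\mathcal T=(\Gamma_1,\Gamma_2,\dots),\qquad G_h=\Gamma_h-\sum_{j\ge1}\Gamma_{h+j}A_j'\quad(h\ge0). \tag{2.3}$$

### 2.2 Connectedness net of the factors

As in MPS, connectedness is computed from the generalized variance decomposition of $Y_t^{(u)}$. Fix a horizon $H\in\{1,2,\dots,\infty\}$ and let

$$p_{ij}=\sum_{0\le h<H}(G_h)_{ij}^2,\qquad s_i=\sum_{j=1}^N\frac{p_{ij}}{(\Sigma_u)_{jj}},\qquad d_{ij}=\frac{p_{ij}}{(\Sigma_u)_{jj}\,s_i}.$$

The matrix $D=(d_{ij})$ is the row-normalized connectedness table. The FROM index of unit $i$ is $1-d_{ii}$, and the TO index of unit $j$ is $\sum_{i\ne j}d_{ij}$. Total connectedness is $\bar d=1-\operatorname{tr}(D)/N$.

For a square matrix $B$, let $\mathcal D(B)$ be the diagonal matrix with entries $1/(B_{ii}\vee M^{-1})$, and define

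$$V=\mathcal D(G_0),\qquad W=\mathcal D\Big(\sum_{h<H}G_hVG_h'\Big),\qquad t_j=\Big(\sum_{h<H}G_h'WG_h\Big)_{jj}. \tag{2.4}$$

Since $s_i\ge(\Sigma_u)_{ii}\ge1/M$, we have $d_{ij}=W_{ii}V_{jj}p_{ij}$, and the TO index equals $V_{jj}t_j-d_{jj}$.

The *six targets* are $\mathbf A$, $\Sigma_u$, $D$, the vector of FROM indices, the vector of TO indices and $\bar d$.

**Remark 2.1.** Two examples with $T=N$ and $\Sigma_u=I_N$ show the difficulty. First, consider a VAR(1) with $A_1=aO$, where $0<a<1$ and $O$ is orthogonal with entries of order $N^{-1/2}$. Every link is below the usual LASSO penalty level, yet $\bar d\to a^2/(1+a^2)$ at $H=2$. Second, consider Gaussian white noise, for which $\bar d=0$. Even if $\mathbf A=0$ is known, plugging in the sample covariance matrix gives a total connectedness that tends to $1/2$, because each row contains $N-1$ squared sample correlations with mean $1/T$. So the small entries can be neither discarded nor taken at face value.

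## 3 Estimation method and theoretical results

If $T>N^2$, the estimator uses only the first $N^2$ observations, and $T$ is replaced by $N^2$ in its definition. This changes $\kappa$ by at most a factor of two.

### 3.1 First-step estimator

**First-step estimator:** *Let $\mathbf Y$ be the $T\times N$ data matrix, and let $\omega=c_1\sqrt{N+T}$ with $c_1=10M^2/(1-\rho)$. Delete from the singular value decomposition of $\mathbf Y$ all terms whose singular value exceeds $\omega$. Call the result $\hat{\mathbf Y}$, with rows $\hat Y_t'$. For $h\ge0$ and $n\le T-h$, set*

$$\hat\Gamma_{h,n}=\frac1n\sum_{t=1}^n\hat Y_{t+h}\hat Y_t',\qquad\hat\Gamma_{-h,n}=\hat\Gamma_{h,n}'.$$

When $N/T$ is not small, products of these matrices are badly biased. The next step removes the bias.

### 3.2 Second-step estimator

A *polynomial* is a finite sum

$$P(\Gamma)=\sum B_0\Gamma_{h_1}B_1\cdots\Gamma_{h_d}B_d$$

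with $N\times N$ coefficient matrices $B_l$. The degree $d\ge0$, the lags and the coefficients may vary from term to term. The *size* of $P$ is $\sum\prod_l\|B_l\|_{\rm op}$. We say that $P$ has *order* $k$ if all degrees and all $|h_l|$ are at most $k$ and its size is at most $e^k$. Transposition preserves the order. The product of polynomials of orders $k$ and $k'$ has order $k+k'$.

**Second-step estimator:** *Let $K=\lfloor c_2\kappa\rfloor$ for a small constant $c_2$. If $K=0$, set $\mathcal J[P]=0$. Otherwise, for $l=0,\dots,K$, let*

$$n_l=(K+l)\Big\lfloor\frac{T-K}{2K}\Big\rfloor,\qquad\alpha_l=\frac{(-1)^{K-l}(K+l)^K}{l!\,(K-l)!},$$

*and estimate $P(\Gamma)$ by $\mathcal J[P]=\sum_{l=0}^K\alpha_lP(\hat\Gamma_{\cdot,n_l})$.*

The weights satisfy $\alpha_l=\prod_{i\ne l}n_l/(n_l-n_i)$. They are the Lagrange weights that extrapolate a polynomial of degree $K$ in $1/n$ to $1/n=0$. Also,

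$$\sum_l|\alpha_l|\le\frac{(2K)^K2^K}{K!}\le(4e)^K. \tag{3.1}$$

**Theorem 3.1.** *There are constants $c_0,\bar c_2>0$ with the following property. Suppose that Assumption A.1 holds, $c_2\le\bar c_2$ and $K\ge1$. Let $P$ be a polynomial of order $K$ with nonrandom coefficients. Then, with probability at least $1-N^{-c_0}$,*

$$\mathcal J[P]-P(\Gamma)=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_{\max}\le N^{-c_0},\qquad\|\Delta_2\|_F\le N^{1/2-c_0}.$$

*On this event, $\|\mathcal J[P]-P(\Gamma)\|_\diamond\le2N^{-c_0}$.*

The term $\Delta_1$ is mainly sampling error. The term $\Delta_2$ collects the effects of the factors and of unusually large shocks. From now on, $c_2$ is a fixed and sufficiently small function of $(M,\rho,q,\delta)$.

### 3.3 Third-step estimator

The targets involve the inverse of $\mathcal T$, so they are not polynomials. For $k\ge1$ and an integer constant $c_3$, define

$$A_j^{[k]}=-\sum_{l=1}^k\binom kl(-\eta)^l\sum_{(h_1,\dots,h_l)}\Gamma_{h_1}\cdots\Gamma_{h_l}. \tag{3.2}$$

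The inner sum runs over integer sequences that have positive partial sums, total $j$, and $\sum_a|h_a|\le c_3k$. In particular, $A_j^{[k]}=0$ for $j>c_3k$. Without the last restriction, (3.2) would be the result of $k$ gradient steps for the Yule–Walker equations. The restriction keeps the number of terms geometric in $k$, and no lag order has to be selected. Define further

$$G_h^{[k]}=\Big(\Gamma_h-\sum_j\Gamma_{h+j}A_j^{[k]\prime}\Big)\mathbf 1(h<k),$$

$$P_B=\sum_{h<H}G_h^{[k]}BG_h^{[k]\prime},\qquad Q_B=\sum_{h<H}G_h^{[k]\prime}BG_h^{[k]}.$$

Call an $N\times N$ parameter matrix $\Phi$ *regular* if there are a constant $C_\Phi$ and known polynomials $\Phi_k$ of order $k$ such that

$$\|\Phi-\Phi_k(\Gamma)\|_{\rm op}\le C_\Phi e^{-k/C_\Phi}$$

for all $k\ge1$, all $N$ and all models satisfying Assumption A.1.

**Proposition 3.2.** *Suppose that Assumption A.1 holds.*

*(i) There are integer constants $c_3,c_4$ and a constant $\vartheta<1$ such that, for all $k\ge1$,*

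$$\|\mathbf A-\mathbf A^{[k]}\|_{\rm op}+\sum_{h\ge0}\|G_h-G_h^{[k]}\|_{\rm op}\le C\vartheta^k.$$

*The polynomials $A_j^{[k]}$ and $G_h^{[k]}$ have order $c_4k$. So do $P_B$ and $Q_B$ when $\|B\|_{\rm op}\le M$.*

*(ii) Regular matrices are closed under sums, products, transposes and uniformly bounded inverses. They include $\Gamma_h$, $A_j$, $G_h$ and $\Psi_h$ for fixed $h$ and $j$. They also include $\Sigma_u^{-1}$, the long-run multiplier $\mathcal A(1)^{-1}$ and the long-run precision matrix $\mathcal A(1)'\Sigma_u^{-1}\mathcal A(1)$.*

We estimate a regular matrix by $\hat\Phi=\mathcal J[\Phi_K]$. The six targets are estimated as follows.

**Third-step estimator:** *Let $k=\lfloor K/c_4\rfloor$. If $k=0$, set all six estimates to zero. Otherwise:*

1. *Set $\hat A_j=\mathcal J[A_j^{[k]}]$ and $\hat G_h=\mathcal J[G_h^{[k]}]$, with entries truncated to $[-M^2,M^2]$. Set $\hat\Sigma_u=\hat G_0$ and $\hat p_{ij}=\sum_{h<H}(\hat G_h)_{ij}^2$.*
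2. *Set $\hat V=\mathcal D(\mathcal J[G_0^{[k]}])$ and then $\hat W=\mathcal D(\mathcal J[P_{\hat V}])$. Let $\hat t_j$ be $(\mathcal J[Q_{\hat W}])_{jj}$, truncated to $[0,M^5/(1-\rho^2)]$. The matrices $\hat V$ and $\hat W$ are held fixed across the jackknife subsamples.*
3. *Set $\hat d_{ij}=1\wedge(\hat W_{ii}\hat V_{jj}\hat p_{ij})$. Estimate the FROM indices by $1-\hat d_{ii}$, the TO indices by $\hat V_{jj}\hat t_j-\hat d_{jj}$, and $\bar d$ by $1-N^{-1}\sum_i\hat d_{ii}$.*

**Remark 3.1.** The sums in (2.4) are jackknifed as polynomials in their own right. Adding up the $\hat p_{ij}$ would reintroduce the bias described in Remark 2.1. For this reason the rows of $(\hat d_{ij})$ need not sum to one.

**Theorem 3.3.** *Suppose that Assumption A.1 holds and $\Phi$ is regular. With probability at least $1-CN^{-c}$, we have $\|\hat\Phi-\Phi\|_\diamond\le Ce^{-c\kappa}$, and all but at most $CN^{1-c}$ of the $N^2$ entries satisfy*

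$$|\hat\Phi_{ij}-\Phi_{ij}|\le Ce^{-c\kappa}.$$

*The constants may depend on $C_\Phi$. The same statements hold for $\hat{\mathbf A}-\mathbf A$, with all lags taken together.*

The number of exceptional entries is of smaller order than the number of units. Some exceptions cannot be avoided under Assumption A.1, since a factor that loads on one unit can imitate a link into that unit.

**Theorem 3.4.** *Let $\theta$ be any of the six targets and let $\hat\theta$ be its third-step estimator. For all $N\ge2$, $T\ge1$ and $1\le H\le\infty$,*

$$\sup_{\mathcal M_{NT}}E\|\hat\theta-\theta\|_\diamond\le Ce^{-c\kappa}.$$

### 3.4 Lower bound

The next theorem shows that no estimator can improve the order of the exponent.

**Theorem 3.5.** *Let $\theta$ be any of the six targets. For all $N\ge2$, $T\ge1$ and $1\le H\le\infty$,*

$$\inf_{\tilde\theta}\sup_{\mathcal M_{NT}}E\|\tilde\theta-\theta\|_\diamond\ge ce^{-C\kappa},$$

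*where the infimum is over all estimators. There are constants $N_0$ and $C_0$ such that, when $N\ge N_0$ and $T\le N/C_0$, the bound holds with the supremum restricted to Gaussian VAR(1) models without factors.*

Since $\kappa\to\infty$ exactly when $\log(e+N/T)=o(\log N)$, Theorems 3.4 and 3.5 give the threshold.

**Corollary 3.6.** *Let $N\to\infty$ and $T=T_N$. Each of the six targets has minimax risk over $\mathcal M_{NT}$, under the loss (1.2), tending to zero if and only if*

$$\liminf_{N\to\infty}\frac{\log T}{\log N}\ge1.$$

### 3.5 Tuning parameters and computation

The constants $\eta,c_1,\dots,c_4$ depend only on $(M,\rho,q,\delta)$. The estimator does not use the number of factors or a lag order.

For consistency alone, even these four constants need not be known. The classes with $(M,\rho,q,\delta)=(g,1-1/g,2+1/g,1/g)$, $g\ge2$, eventually contain any fixed class. If $g$ grows slowly enough with $\kappa$, the bound in Theorem 3.4 for the $g$th class still tends to zero.

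The sums in (3.2) can be built recursively by recording the length, the current partial sum and the total absolute lag of a sequence. This takes $O(k^4)$ matrix products. The third-step estimator thus needs one singular value decomposition and a number of matrix products that is polynomial in $\log N$. The constants were chosen to simplify the proofs and are too conservative to be recommended for small panels.

## 4 Conclusion

Under Assumption A.1, links and connectedness net of common factors can be estimated without sparsity, even when $T/N\to0$. Under the loss (1.2), uniform consistency is possible exactly when $T\ge N^{1-o(1)}$. In shorter samples further restrictions are needed, even for the single number $\bar d$ and even in the absence of factors.

Three questions remain open. The first is the exact constant in the exponent. The second is the limit distribution of connectedness estimates in this class when $T$ is proportional to $N$. The third concerns dominant units and unit roots in the VAR itself, both of which Assumption A.1(ii) excludes.

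# APPENDIX

## A Proofs of the main results

**Proof of Proposition 2.1.** The first claim follows from $\Gamma_h=\sum_j\Psi_{j+h}\Sigma_u\Psi_j'$ for $h\ge0$. On the unit circle, $\Psi(z)=\sum_j\Psi_jz^j$ and its inverse $\mathcal A(z)$ both have norm at most $M/(1-\rho)$. Hence $\Psi(z)\Sigma_u\Psi(z)^*$, which is $2\pi$ times the spectral density, has eigenvalues in $[\eta,1/\eta]$. Parseval's identity transfers these bounds to $\mathcal T$.

Finally, $u_t=Y_t^{(u)}-\sum_jA_jY_{t-j}^{(u)}$. The identities (2.3) state that $E(u_tY_{t-j}^{(u)\prime})=0$ for $j\ge1$ and that $E(Y_{t+h}^{(u)}u_t')=G_h$. ∎

### A.1 Analysis of the first-step estimator

In Sections A.1 and A.2 we assume $K\ge1$ and $c_2\le1/2$. Then $\log N\ge\kappa\ge1/c_2$, so

$$\sqrt N\le T\le N^2,\qquad K\le\log N,\qquad N\ge e^{1/c_2}.$$

Any requirement that $N$ be large is therefore met by taking $\bar c_2$ small. In particular, $T/4\le n_l\le T-K$. For every constant $C\ge1$,

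$$(C\gamma)^K\le N^{(1+\log C)c_2}. \tag{A.1}$$

Put $L=\lceil(\log N)^2\rceil$, $\tau=T^{(q+2)/(4q)}$ and $\delta_0=\delta\wedge\frac{q-2}{8q}$. Since $T\ge\sqrt N$,

$$\max\{\tau/\sqrt T,\ T\tau^{-q},\ \tau^{2-q}\}\le N^{-\delta_0}. \tag{A.2}$$

Let $\bar\epsilon_{it}=\epsilon_{it}\mathbf 1(|\epsilon_{it}|\le\tau)-\mu$, where $\mu$ is chosen to make the mean zero. Then $|\bar\epsilon_{it}|\le2\tau$, and its variance lies in $[1-C\tau^{2-q},1]$. Define

$$x_t=\sum_{j=0}^L\Psi_jC^{(u)}\bar\epsilon_{t-j}.$$

The autocovariances $\bar\Gamma_h$ of this process satisfy

$$\|\bar\Gamma_h-\Gamma_h\|_{\rm op}\le C(\tau^{2-q}+\rho^L)\le CN^{-\delta_0}. \tag{A.3}$$

Let $\mathbf X$ have rows $x_t'$, $1\le t\le T$. Define $\bar\Gamma_{h,n}$ and $\bar{\mathcal J}$ as $\hat\Gamma_{h,n}$ and $\mathcal J$, with $\mathbf X$ in place of $\hat{\mathbf Y}$.

Let $\mathbf e$ be the $(T+L)\times m$ matrix with rows $\bar\epsilon_t'$, $1-L\le t\le T$. For row selection matrices $\Pi_j$,

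$$\mathbf X=\sum_{j=0}^L\Pi_j\,\mathbf e\,(\Psi_jC^{(u)})',\qquad\sum_j\|\Psi_jC^{(u)}\|_{\rm op}\le\eta^{-1/2}. \tag{A.4}$$

The symmetric matrix $Z=\begin{pmatrix}0&\mathbf e\\\mathbf e'&0\end{pmatrix}$ has the same operator norm as $\mathbf e$. Its dimension $\nu=T+L+m$ satisfies $T\le\nu\le2M(N+T)$. By Lemma B.1 and (A.2),

$$P(\|Z\|_{\rm op}>6\sqrt\nu)\le1/N,\qquad|||\,\|Z\|_{\rm op}|||_r\le6\sqrt\nu\quad\text{for }1\le r\le(\log N)^3. \tag{A.5}$$

**Lemma A.1.** *With probability at least $1-N^{-\delta_0/4}$, every polynomial $P$ of order $K$ satisfies*

$$\|\mathcal J[P]-\bar{\mathcal J}[P]\|_F\le(C\gamma)^KN^{1/2-\delta_0/4}.$$

**Proof.** Write $\mathbf Y=\mathbf X+\mathbf F+\mathbf E$, where the $t$th rows of $\mathbf F$ and $\mathbf E$ are the transposes of

$$\sum_{j\le L}\big\{\Lambda_jf_{t-j}+\Psi_jC^{(u)}(\epsilon_{t-j}-\bar\epsilon_{t-j})\big\}\qquad\text{and}\qquad\sum_{j>L}(\Lambda_jf_{t-j}+\Psi_ju_{t-j}).$$

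We have $E\|\mathbf E\|_F\le CT\rho^LN^M\le1/N$.

Let $n_\tau$ count the shocks with $|\epsilon_{it}|>\tau$ and $1-L\le t\le T$. By (A.2), $En_\tau\le CNT\tau^{-q}\le CN^{1-\delta_0}$. The matrix of differences $\epsilon_{it}-\bar\epsilon_{it}$ is a constant matrix plus a matrix with $n_\tau$ nonzero entries. Hence

$$R_1\equiv\operatorname{rank}(\mathbf F)\le(L+1)(R+1+n_\tau).$$

By Markov's inequality, (A.4) and (A.5), the following hold together with the stated probability:

$$R_1\le N^{1-\delta_0/2},\qquad\|\mathbf E\|_F\le1,\qquad\|\mathbf X\|_{\rm op}+1\le6\sqrt{\nu/\eta}+1\le\omega.$$

On this event, Weyl's inequality shows that at most $R_1$ singular values of $\mathbf Y$ exceed $\omega$. The matrix

$$\hat{\mathbf Y}-\mathbf X-\mathbf E=\mathbf F-(\mathbf Y-\hat{\mathbf Y})$$

has operator norm at most $2\omega$, by its left side, and rank at most $2R_1$, by its right side. Thus $\|\hat{\mathbf Y}-\mathbf X\|_F\le2\omega\sqrt{2R_1}+1$.

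For $n\ge T/4$ it follows that

$$\|\hat\Gamma_{h,n}\|_{\rm op}\vee\|\bar\Gamma_{h,n}\|_{\rm op}\le\frac{\omega^2}n\le C\gamma,$$

$$\|\hat\Gamma_{h,n}-\bar\Gamma_{h,n}\|_F\le\frac{2\omega}n\|\hat{\mathbf Y}-\mathbf X\|_F\le C\gamma N^{1/2-\delta_0/4}.$$

In each term of $P$, replace the autocovariances one at a time. The size bound and (3.1) then give the result. ∎

### A.2 Analysis of the second-step estimator

**Lemma A.2.** *If $P$ has order $K$ and nonrandom coefficients, then $E\bar{\mathcal J}[P]=P(\bar\Gamma)$.*

**Proof.** An entry of $P(\bar\Gamma_{\cdot,n})$ is a linear combination, with coefficients free of $n$, of products

$$\prod_{a=1}^d\frac1n\sum_{t=1}^n\xi_t^{(a)},\qquad d\le K.$$

Each $\xi_t^{(a)}$ has the form $x_{i,t+h}x_{jt}$ with $0\le h\le K$. These processes are bounded, jointly strictly stationary and $\ell$-dependent, where $\ell=L+K$.

The expectation of such a product is a sum over the partitions of $\{1,\dots,d\}$. Each summand is a product over blocks, and a block $\{a_1,\dots,a_s\}$ contributes

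$$n^{-s}\sum_{1\le t_1,\dots,t_s\le n}\operatorname{cum}\big(\xi_{t_1}^{(a_1)},\dots,\xi_{t_s}^{(a_s)}\big).$$

The cumulant is unchanged by a common shift of the dates. It vanishes when their range exceeds $(s-1)\ell$, because the variables then split into two independent groups. A pattern of dates with range $r\le n$ has exactly $n-r$ translates in $\{1,\dots,n\}$. So for $n\ge K\ell$, the block contributes $b_1n^{1-s}+b_2n^{-s}$, with $b_1$ and $b_2$ free of $n$. A singleton contributes its mean.

Consequently, for $n\ge K\ell$, $EP(\bar\Gamma_{\cdot,n})$ is a polynomial of degree at most $K$ in $1/n$. Only the partition into singletons contributes to its constant term, which is therefore $P(\bar\Gamma)$. Since $n_l\ge T/4\ge K\ell$, Lagrange extrapolation returns this constant term. ∎

**Lemma A.3.** *If $P$ has order $K$ and nonrandom coefficients, then*

$$E\big\|\bar{\mathcal J}[P]-E\bar{\mathcal J}[P]\big\|_{\max}\le(C\gamma)^K\sqrt{\log N}\,N^{-\delta_0}.$$

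**Proof.** Consider one entry of one term of degree $d\ge1$, normalized so that every $\|B_l\|_{\rm op}=1$. We can write $\bar\Gamma_{h,n}=n^{-1}\mathbf X'S_{h,n}\mathbf X$ with $\|S_{h,n}\|_{\rm op}=1$.

Substitute (A.4), and express $\mathbf e$ and $\mathbf e'$ as blocks of $Z$. The entry becomes a linear combination of forms $\varphi(Z)$ of the type in Lemma B.3, with $g=2d$. The absolute coefficients sum to at most $(n\eta)^{-d}$.

Take $r=\log N$. By (A.2) and (A.5), the variable $b$ in Lemma B.3 satisfies $|||b^{g-1}|||_r\le(8\sqrt\nu)^{g-1}$. The centered entry therefore has $L_r$ norm at most

$$(n\eta)^{-d}\,128\,d^2\tau\sqrt r\,(8\sqrt\nu)^{2d-1}\le(C\gamma)^K\sqrt r\,\tau/\sqrt T.$$

Sum over terms and subsamples, using the size bound and (3.1). Taking the maximum over the $N^2$ entries costs a factor $N^{2/r}=e^2$. Now apply (A.2). ∎

**Proof of Theorem 3.1.** Let $\Delta_2=\mathcal J[P]-\bar{\mathcal J}[P]$. By Lemma A.2, the remaining error is

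$$\Delta_1=\big(\bar{\mathcal J}[P]-E\bar{\mathcal J}[P]\big)+\big(P(\bar\Gamma)-P(\Gamma)\big).$$

Replacing the autocovariances one at a time and using (A.3) gives $\|P(\bar\Gamma)-P(\Gamma)\|_{\rm op}\le C^KN^{-\delta_0}$.

By (A.1), we can choose $\bar c_2$ so that this factor $C^K$, and the factors $(C\gamma)^K$ in Lemmas A.1 and A.3, are at most $N^{\delta_0/8}$. Then $E\|\Delta_1\|_{\max}\le N^{-\delta_0/2}$. Also, $\|\Delta_2\|_F\le N^{1/2-\delta_0/8}$ with probability at least $1-N^{-\delta_0/4}$. Markov's inequality gives the theorem with $c_0=\delta_0/8$. ∎

### A.3 Analysis of the third-step estimator

**Proof of Proposition 3.2.** (i) By Proposition 2.1,

$$\mathbf A-\mathbf A(I-\eta\mathcal T)^k=-\sum_{l=1}^k\binom kl(-\eta)^l(\Gamma_1,\Gamma_2,\dots)\mathcal T^{l-1},$$

and $\|\mathbf A(I-\eta\mathcal T)^k\|_{\rm op}\le C(1-\eta^2)^k$. The $j$th block of the right side is (3.2) without the restriction $\sum_a|h_a|\le c_3k$.

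The omitted terms, summed over all $j$, have total norm at most

$$\rho^{c_3k/2}\sum_{l=1}^k\binom kl\Big(C\sum_{h\in\mathbb Z}\rho^{|h|/2}\Big)^l.$$

This is at most $2^{-k}$ when $c_3$ is large. That proves the bound for $\mathbf A$, with $\vartheta=\max(1-\eta^2,1/2,\rho)$.

For $h<k$, (2.3) gives

$$G_h-G_h^{[k]}=-(\Gamma_{h+1},\Gamma_{h+2},\dots)(\mathbf A-\mathbf A^{[k]})',$$

which has norm at most $C\rho^h\vartheta^k$. For $h\ge k$, use $\|G_h\|_{\rm op}\le M^2\rho^h$.

The number of integer sequences of length $l$ with $\sum_a|h_a|\le c_3k$ is at most $2^{c_3k}(\sum_h2^{-|h|})^l=2^{c_3k}3^l$. So the sizes of the $A_j^{[k]}$ sum to at most $2^{c_3k}4^k$. All the listed polynomials then have size at most $C^k$, degree at most $2k+2$ and lags at most $(c_3+1)k$. This gives $c_4$.

(ii) A regular matrix and its approximants are uniformly bounded. Closure under linear combinations, products and transposes follows by combining approximants of order $\lfloor k/2\rfloor$ and enlarging the constant.

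Now let $\Phi$ be regular with a uniformly bounded inverse. For a small constant $a>0$, the matrix $\Xi=I-a\Phi'\Phi$ is regular and satisfies $\|\Xi\|_{\rm op}\le\theta_0<1$ uniformly. Since $\Phi^{-1}=a(I-\Xi)^{-1}\Phi'$, it suffices to treat $(I-\Xi)^{-1}$.

With $\Xi_i$ denoting the approximants of $\Xi$, define for complex $z$

$$\Xi(z)=z\,\Xi_{k_0}+\sum_{i>k_0}z^i(\Xi_i-\Xi_{i-1}),\qquad\text{so that }\Xi(1)=\Xi.$$

Choose $r\in(1,e^{1/C_\Xi})$ with $r\theta_0<(1+\theta_0)/2$. Then choose the constant $k_0$ so large that $\|\Xi(z)\|_{\rm op}\le(1+\theta_0)/2$ on $|z|\le r$. By Cauchy's estimate, the Taylor coefficients $U_l$ of $(I-\Xi(z))^{-1}$ satisfy $\|U_l\|_{\rm op}\le Cr^{-l}$. Hence $U_0+\dots+U_l$ approximates $(I-\Xi)^{-1}$ within $Cr^{-l}$.

This partial sum consists of at most $2^l$ products of coefficients of $\Xi(z)$, and in each product the indices sum to at most $l$. The $i$th coefficient has order $(k_0+1)i$. So the partial sum has order $(k_0+2)l$, and $(I-\Xi)^{-1}$ is regular.

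Each $\Gamma_h$ is itself a polynomial. Part (i) shows that $A_j$ and $G_h$ are regular. So is $\mathcal A(1)$, since $\sum_j\|A_j-A_j^{[k]}\|_{\rm op}\le Ck\vartheta^k$. The other examples follow by closure, using $\Sigma_u=G_0$ and $\Psi_h=G_h\Sigma_u^{-1}$. ∎

**Proof of Theorem 3.3.** If $K=0$, then $\kappa$ and $\Phi$ are bounded and the claim is immediate. Otherwise apply Theorem 3.1 to $\Phi_K$. The approximation error has maximum norm at most $C_\Phi e^{-K/C_\Phi}\le Ce^{-c\kappa}$. At most $N^{1-c_0}$ entries of $\Delta_2$ exceed $N^{-c_0/2}$ in absolute value. Since $N^{-c}\le e^{-c\kappa}$, both claims follow.

For $\mathbf A$, the case $k=0$ is again immediate. If $k\ge1$, apply Theorem 3.1 to the at most $c_3k\le C\log N$ nonzero polynomials $A_j^{[k]}$, take a union bound, and use Proposition 3.2(i). Truncation cannot increase any error. ∎

**Proof of Theorem 3.4.** All estimates and targets have uniformly bounded entries. We may therefore assume $k\ge1$, and it suffices to bound the losses outside an event of probability $CN^{-c}$. Theorem 3.3 covers $\mathbf A$.

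We use three properties of $\mathcal D$. For all $B$ and $\tilde B$, we have $\|\mathcal D(B)\|_{\rm op}\le M$ and

$$\|\mathcal D(B)-\mathcal D(\tilde B)\|_{\rm op}\le M^2\|B-\tilde B\|_{\max},\qquad N^{-1/2}\|\mathcal D(B)-\mathcal D(\tilde B)\|_F\le M^2\|B-\tilde B\|_\diamond.$$

*Step 1. Nonrandom weights.* Let $V^0=\mathcal D(G_0^{[k]}(\Gamma))$ and $W^0=\mathcal D(P_{V^0}(\Gamma))$. Proposition 3.2(i) gives, in turn,

$$\|V^0-V\|_{\rm op}\le C\vartheta^k,\qquad\|W^0-W\|_{\rm op}\le C\vartheta^k,\qquad\max_j|Q_{W^0}(\Gamma)_{jj}-t_j|\le C\vartheta^k.$$

Apply Theorem 3.1 to the $k+2$ polynomials $G_h^{[k]}$ ($h<k$), $P_{V^0}$ and $Q_{W^0}$, all of which have nonrandom coefficients. We work on the resulting event, which has probability at least $1-(k+2)N^{-c_0}$.

*Step 2. Estimated weights.* On this event, $N^{-1/2}\|\hat V-V^0\|_F\le CN^{-c_0}$. Each term of $P_B$ contains $B$ once, and $\|\hat\Gamma_{h,n_l}\|_{\rm op}\le C\gamma$ always holds. Hence

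$$\|\mathcal J[P_{\hat V}]-\mathcal J[P_{V^0}]\|_F\le(C\gamma)^K\|\hat V-V^0\|_F.$$

It follows that $N^{-1/2}\|\hat W-W^0\|_F\le(C\gamma)^KN^{-c_0}$. The same argument gives

$$\|\mathcal J[Q_{\hat W}]-Q_{W^0}(\Gamma)\|_\diamond\le(C\gamma)^{2K}N^{-c_0}.$$

By (A.1), these bounds are at most $N^{-c_0/2}$ when $c_2$ is small. Only the sampling error has been multiplied by powers of $\gamma$, and the approximation error has not.

Put $\varepsilon=\vartheta^k+N^{-c_0/2}$, so that $\varepsilon\le Ce^{-c\kappa}$. Together with Step 1, we obtain

$$\sum_{h\ge0}\|\hat G_h-G_h\|_\diamond+\frac{\|\hat V-V\|_F+\|\hat W-W\|_F}{\sqrt N}+\|\hat t-t\|_\diamond\le C\varepsilon. \tag{A.6}$$

This covers $\Sigma_u$.

*Step 3. Connectedness.* Before truncation at one, $\hat d_{ij}-d_{ij}$ equals

$$\hat W_{ii}\hat V_{jj}(\hat p_{ij}-p_{ij})+\hat W_{ii}(\hat V_{jj}-V_{jj})p_{ij}+(\hat W_{ii}-W_{ii})V_{jj}p_{ij}.$$

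The first matrix has $\diamond$-norm at most $C\varepsilon$, because $|\hat p_{ij}-p_{ij}|\le2M^2\sum_h|(\hat G_h-G_h)_{ij}|$.

The row and column sums of $(p_{ij})$ are at most $\sum_h\|G_h\|_{\rm op}^2\le C$. So the other two matrices have Frobenius norms at most $C\|\hat V-V\|_F$ and $C\|\hat W-W\|_F$. By (A.6), the loss for $D$ is at most $C\varepsilon$.

The $\diamond$-norm dominates the root mean square of the diagonal, so the bounds for the FROM indices and $\bar d$ follow. The bound for the TO indices follows from the same fact and (A.6). ∎

### A.4 Analysis of the lower bound

Fix $\beta\in(0,1/2)$ so small that $\beta\le\rho$ and $1/M\le(1-\beta)^2\le(1+\beta)^2\le M$. For $\xi\in[0,\beta]$, write $s(\xi)=1+\beta^2+\xi$, which lies in $[1,2]$.

**Lemma A.4.** *Let $k\ge2$ and $\iota\in\{0,1\}$. There are probability measures $\pi_+$ and $\pi_-$ on $[0,\beta]$ such that*

$$\int s^p\,d(\pi_+-\pi_-)=0\quad(p=-\iota,\dots,k),\qquad\Big|\int s^{-\iota-1}\,d(\pi_+-\pi_-)\Big|\ge\frac12\Big(\frac\beta{4e}\Big)^{k+2}.$$

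**Proof.** Let $J=k+2$ and $\xi_l=\beta l/J$ for $l=0,\dots,J$. Put the signed mass $(-1)^l\binom Jls(\xi_l)^\iota$ at $\xi_l$. The integral of $s^p$ is then a $J$th finite difference of $s^{p+\iota}$, so it vanishes for $-\iota\le p\le k$. The case $p=0$ shows that the positive and negative parts have equal mass, and this mass is at most $2^J$. The integral of $s^{-\iota-1}$ is

$$\sum_l\frac{(-1)^l\binom Jl}{s(\xi_l)}=\frac{J!\,(\beta/J)^J}{\prod_ls(\xi_l)}\ge\frac{(\beta/e)^J}{2^{J+1}}.$$

Normalizing the two parts gives $\pi_+$ and $\pi_-$. ∎

Let $n=\lfloor N/2\rfloor$ and $n'=\lfloor n/2\rfloor$. Given a measure $\pi$, draw $\xi_1,\dots,\xi_{n'}$ independently from $\pi$, and set $\xi_j=0$ for $j>n'$. Draw an independent Haar orthogonal $n\times n$ matrix $O$, and put

$$\Upsilon=O\operatorname{diag}(1+\xi_1,\dots,1+\xi_n)O'.$$

Let $\mathbb P_\pi$ be the marginal law of $T$ vectors that are i.i.d. $\mathcal N(0,\Upsilon)$ given $\Upsilon$.

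**Lemma A.5.** *Suppose that $\pi_+$ and $\pi_-$ are supported on $[0,\beta]$ and share their first $k$ moments. Let $d=n-n'+1$. If $T+2k\le d$, then*

$$\operatorname{TV}(\mathbb P_{\pi_+},\mathbb P_{\pi_-})\le N\Big(\frac{T+2k}d\Big)^{(k+1)/2}.$$

**Proof.** The law of the $T\times n$ data matrix is invariant under right rotations. Its conditional law given the $T\times T$ Gram matrix is therefore the same for both priors. The Gram matrix is distributed as $\sum_j(1+\xi_j)g_jg_j'$, where the $g_j$ are independent $\mathcal N(0,I_T)$ vectors.

Change the law of $\xi_j$ from $\pi_+$ to $\pi_-$ for one $j\le n'$ at a time. At each change the Gram matrix is the sum of

$$(1+\xi_j)g_jg_j'+\sum_{i>n'}g_ig_i'$$

and an independent matrix whose law is unchanged. The displayed matrix is distributed as the Gram matrix of $T$ draws from $\mathcal N(0,I_d+\xi_jvv')$, with $v$ uniform on the unit sphere. Let $\mathcal L_\pm$ be the likelihood ratios of these draws with respect to standard normal draws, averaged over $v$ and over $\xi_j\sim\pi_\pm$. One change costs at most $\frac12\{E_0(\mathcal L_+-\mathcal L_-)^2\}^{1/2}$ in total variation, where $E_0$ is expectation under the standard normal law.

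By Gaussian integration, the likelihood ratios for $(\xi,v)$ and $(\tilde\xi,\tilde v)$ have inner product $\{1-\xi\tilde\xi(v'\tilde v)^2\}^{-T/2}$ under $E_0$. Writing $(a)_l$ for the rising factorial, we also have $E(v'\tilde v)^{2l}=(1/2)_l/(d/2)_l$. Expanding in powers of $\xi\tilde\xi$ gives

$$E_0(\mathcal L_+-\mathcal L_-)^2=\sum_{l>k}\frac{(T/2)_l\,(1/2)_l}{l!\,(d/2)_l}\Big(\int\xi^l\,d(\pi_+-\pi_-)\Big)^2.$$

For $l>k$, the coefficient is at most

$$\prod_{i=0}^{l-1}\frac{T+2i}{d+2i}\le\Big(\frac{T+2k}d\Big)^{k+1}.$$

The squared integrals sum to at most $\sum_{l\ge1}\beta^{2l}\le1$. Adding the costs of the $n'$ changes proves the lemma. ∎

**Proof of Theorem 3.5.** An estimator of $D$, of the FROM indices or of the TO indices yields, by averaging, an estimator of $\bar d$ with no larger loss. It therefore suffices to treat $\mathbf A$, $\Sigma_u$ and $\bar d$.

*Step 1. A family of VARs.* Put $S=\beta^2I_n+\Upsilon$ and $\Omega=I_n-\beta^2S^{-1}$. Consider the Gaussian VAR(1) without factors given by

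$$A_1=\begin{pmatrix}0&0\\\beta S^{-1}&0\end{pmatrix},\qquad\Sigma_u=\begin{pmatrix}S&0\\0&\Omega\end{pmatrix}.$$

If $N$ is odd, append an independent standard Gaussian white noise. By the choice of $\beta$, the model belongs to $\mathcal M_{NT}$.

Call the two blocks $y_t$ and $z_t$. The pairs $(y_{t-1},z_t)$ are i.i.d., with $\operatorname{Var}(z_t)=I_n$ and $\operatorname{Cov}(z_t,y_{t-1})=\beta I_n$. So $\zeta_t=y_{t-1}-\beta z_t$ is $\mathcal N(0,\Upsilon)$ and independent of $z_t$. The sample is a fixed function of $\zeta_2,\dots,\zeta_{T+1}$ and $z_1,\dots,z_{T+1}$, and the law of the $z_t$ does not involve $\Upsilon$. Lemma A.5 therefore bounds the distance between the two marginal laws of the VAR sample.

*Step 2. The targets under a prior.* Let $m_p=E\operatorname{tr}(S^p)/n$ for $p\in\{-2,-1,1,2\}$. The normalized trace has variance $O(1/n)$. Given the $\xi_j$, the entry $(S^p)_{ii}$ is a quadratic form in a uniform unit vector, with mean $\operatorname{tr}(S^p)/n$ and variance $O(1/n)$. Thus

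$$E|(S^p)_{ii}-m_p|\le CN^{-1/2}. \tag{A.7}$$

The average of the $n$ links $(A_1)_{n+i,i}$ is therefore within $CN^{-1/2}$ of $\beta m_{-1}$ in $L_1$. The average diagonal entry of $\Omega$ is equally close to $o_1=1-\beta^2m_{-1}$. An estimator of $\mathbf A$ or $\Sigma_u$ yields an estimator of the corresponding average, with error at most three times its loss.

For connectedness, $G_0=\Sigma_u$, the only nonzero block of $G_1$ is $\beta I_n$, and $G_h=0$ for $h\ge2$. With $\chi=\mathbf 1(H\ge2)$, the diagonal entries of $D$ in the two blocks are

$$\frac{S_{ii}}{\sum_jS_{ij}^2/S_{jj}}\qquad\text{and}\qquad\frac{\Omega_{ii}}{\sum_j\Omega_{ij}^2/\Omega_{jj}+\chi\beta^2/S_{ii}}.$$

All denominators are bounded away from zero, and $\sum_iS_{ij}^2$ and $\sum_i\Omega_{ij}^2$ are bounded. After averaging over $i$, (A.7) allows us to replace $S_{jj}$ by $m_1$ and $\Omega_{jj}$ by $o_1$ inside the sums. The remaining sums are $(S^2)_{ii}$ and $(\Omega^2)_{ii}$, to which (A.7) applies again. With $o_2=1-2\beta^2m_{-1}+\beta^4m_{-2}$, we get

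$$E\Big|\bar d-1+\frac12\Big(\frac{m_1^2}{m_2}+\frac{o_1^2}{o_2+\chi\beta^2o_1/m_1}\Big)\Big|\le CN^{-1/2}. \tag{A.8}$$

For $\mathbf A$ and $\Sigma_u$, use Lemma A.4 with $\iota=0$, which separates the values of $m_{-1}$. For $\bar d$, use $\iota=1$. Then $m_{-1}$, $m_1$ and $m_2$ agree under the two priors, while the values of $m_{-2}$ are separated. The derivative of the expression in (A.8) with respect to $m_{-2}$ is bounded away from zero.

In each case we have a scalar target $F$ and numbers $F_\pm$ such that, for a constant $C_1$,

$$E_\pm|F-F_\pm|\le CN^{-1/2},\qquad|F_+-F_-|\ge e^{-C_1k}.$$

*Step 3. Short samples.* Suppose that $N\ge N_0$ and $\sqrt N\le T\le N/C_0$, where $C_0=64\vee e^{32C_1}$. Take

$$k=\Big\lceil\frac{8\log N}{\log(N/T)}\Big\rceil\le16\kappa+1.$$

We have $d\ge N/4$, and $2k\le T$ when $N_0$ is large. Hence $(T+2k)/d\le8T/N\le(T/N)^{1/2}$. By Lemma A.5, the total variation distance is at most $N(T/N)^{k/4}\le1/N\le1/2$. Every estimator $\tilde F$ then satisfies

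$$E_+|\tilde F-F|+E_-|\tilde F-F|\ge\tfrac12|F_+-F_-|-CN^{-1/2}.$$

The choice of $C_0$ gives $e^{-C_1k}\ge e^{-C_1}N^{-1/4}$. So for large $N_0$ the right side is at least $e^{-C_1k}/4\ge ce^{-C\kappa}$.

If $T<\sqrt N$, apply this result with $\lceil\sqrt N\rceil$ observations. That can only lower the minimax risk over this family, and it gives a positive constant as the lower bound.

*Step 4. The remaining cases.* If $N<N_0$ or $T>N/C_0$, then $1/N\ge ce^{-C\kappa}$. A lower bound of order $1/N$ therefore suffices. Let the $\epsilon_t$ be standard Gaussian, and consider two models in $\mathcal M_{NT}$:

- a VAR(1) without factors, with $A_1=\beta e_1e_2'$ and $C^{(u)}=I_N+\beta e_1e_2'$;
- the model with $\mathbf A=0$, $C^{(u)}=I_N$, $\Lambda=e_1$ and $f_t=\beta(\epsilon_{2t}+\epsilon_{2,t-1})$.

They generate the same observations. Their values of $\mathbf A$ differ by at least $\beta/\sqrt N$ in $\diamond$-norm, and so do their values of $\Sigma_u$. In the first model $d_{21}\ge c$ for every $H$, so $\bar d\ge c/N$. In the second, $\bar d=0$. The triangle inequality completes the proof. ∎

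## B Some technical lemmas

In this section $Z$ is a symmetric $\nu\times\nu$ matrix with zero diagonal. Its entries above the diagonal are independent and centered, have variance at most one, and are bounded in absolute value by $2\tau$.

**Lemma B.1** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *There is a universal $c>0$ such that, for all $x\ge0$,*

$$P(\|Z\|_{\rm op}\ge5\sqrt\nu+x)\le\nu e^{-cx^2/\tau^2}.$$

Integrating this tail gives $|||\,\|Z\|_{\rm op}|||_r\le5\sqrt\nu+C\tau\sqrt{r+\log\nu}$ for $r\ge1$.

**Lemma B.2** (Boucheron et al., 2005, Theorem 2). *Let $\varphi$ be a bounded function of finitely many independent variables. Let $\varphi^{(i)}$ be its value when the $i$th variable is replaced by an independent copy, and let $E'$ denote expectation over the copies. Put $\mathcal V=\sum_iE'(\varphi-\varphi^{(i)})^2$. Then, for $r\ge2$,*

$$|||\varphi-E\varphi|||_r\le4\sqrt r\,|||\mathcal V^{1/2}|||_r.$$

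**Lemma B.3.** *Let $\varphi(Z)=v'ZM_1Z\cdots M_{g-1}Zw$, where $v$, $w$ and the $M_l$ are nonrandom and have norm at most one. Let $b=\|Z\|_{\rm op}+4\tau+\sqrt\nu$. Then, for $r\ge2$,*

$$|||\varphi-E\varphi|||_r\le32\,g^2\tau\sqrt r\,|||b^{g-1}|||_r.$$

**Proof.** Resampling the entry $(i,j)$, $i<j$, adds to $Z$ the matrix $\Delta_{ij}=\zeta_{ij}(e_ie_j'+e_je_i')$. Here $|\zeta_{ij}|\le4\tau$ and $E'\zeta_{ij}^2\le Z_{ij}^2+1$.

Expand $\varphi(Z+\Delta_{ij})$, and group the terms by the first and last positions at which $\Delta_{ij}$ occurs:

$$\varphi(Z+\Delta_{ij})-\varphi(Z)=\sum_{l=1}^gv_l'\Delta_{ij}w_l+\sum_{l<l'}v_l'\Delta_{ij}B_{ll'}^{ij}\Delta_{ij}w_{l'}.$$

The vectors $v_l'=v'ZM_1\cdots ZM_{l-1}$ and $w_l=M_lZ\cdots M_{g-1}Zw$ depend neither on $(i,j)$ nor on the copies. They satisfy $|v_l|\le b^{l-1}$ and $|w_l|\le b^{g-l}$. The middle matrix contains $l'-l-1$ factors $Z+\Delta_{ij}$, so $\|B_{ll'}^{ij}\|_{\rm op}\le b^{l'-l-1}$.

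For the first sum,

$$\sum_{i<j}E'(v_l'\Delta_{ij}w_l)^2\le32\tau^2|v_l|^2|w_l|^2\le(6\tau b^{g-1})^2.$$

For the second sum, $|\Delta_{ij}w_{l'}|\le4\tau b^{g-l'}$, and

$$\sum_{i<j}E'|\Delta_{ij}v_l|^2\le\sum_i(v_l)_i^2\sum_j(Z_{ij}^2+1)\le|v_l|^2(\|Z\|_{\rm op}^2+\nu)\le b^{2l}.$$

By Minkowski's inequality,

$$\mathcal V^{1/2}\le6g\tau b^{g-1}+\binom g2\,4\tau b^{g-1}\le8g^2\tau b^{g-1}.$$

The result follows from Lemma B.2. ∎
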